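# Sequential Adversarial Classification: An Explicit Equilibrium and the Price of Threshold Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dritsoula, Loiseau and Musacchio solved a one-shot game in which a defender separates a strategic attacker from a random normal user. Their detection cost stands for lost future attacks, and they left the underlying dynamic game open. We study a finite dynamic game in which the attacker controls all observed features and the defender may ban the user at any time.

For one attacker type and an arbitrary normal process, we give an explicit Nash equilibrium. Payoffs may be general-sum, provided damage never decreases and the attacker's best next outcome raises both his payoff and the damage. The defender bans only when an index of the user's history sets a new record. When damage equals a nonnegative, nondecreasing reward and later false alarms are no more costly, deterministic reward thresholds come within a factor $e/(e-1)$ of the equilibrium cost, for any finite number of attacker types. No method that learns normal behavior from a bounded number of samples guarantees a smaller factor. For i.i.d. traffic, additive rewards equal to damage, and false alarm costs growing linearly with the horizon at a sufficient rate, we determine the equilibrium cost to second order.

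## I. Introduction

Fraud and abuse detectors rarely judge a single action. They watch an account over time and decide when to close it. An attacker must weigh what he can take now against what he can still take if he remains unnoticed.

Dritsoula, Loiseau and Musacchio [1] compressed this tradeoff into one round. They proved that the defender needs only randomized thresholds on the attacker's reward, and that the attacker copies normal behavior on the most rewarding feature vectors. They also identified three limitations: the reward is kept upon detection, the detection cost is a constant shared by both players, and the game is played once. The last is the most basic, because the detection cost represents a future that the model leaves out.

This paper removes all three limitations. The resulting game need not be strategically zero-sum, and the defender has doubly exponentially many pure strategies in the horizon $T$. We obtain the following results.

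1. **The game has an explicit equilibrium** for one attacker type, under two monotonicity conditions on payoffs (Theorem 2). No independence or Markov assumption on normal traffic is needed. A backward pass assigns an index to every history, and the defender tracks its running maximum. With strictly increasing damage, positive false alarm weights and no payoff ties, the attack distribution and the defender's cost are the same in all sequential equilibria (Theorem 3).

2. **The threshold theorem of [1] fails over time, and the worst-case loss is exactly $e/(e-1)$** (Theorem 1). Here damage equals a nonnegative, nondecreasing reward, and false alarm costs do not increase over time. Randomization and features unrelated to the reward can together save a fraction $1/e$ of the cost, and no more.

3. **Thresholds have the best guarantee that can be learned.** In the same setting with a constant false alarm cost, they can be fitted from a number of normal sessions that does not depend on the feature space. No learner with such a sample size guarantees a better factor (Theorem 1).

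4. **Long sessions obey a universal law** (Theorem 4). For i.i.d. traffic and the additive payoffs of [1], the index is asymptotically the forecast of the total reward plus one standard deviation. When the false alarm weight is $K>1$ times the mean total reward, the defender's excess cost has order $\sqrt T$, with an explicit constant. Deterministic and memoryless detectors cannot attain this order.

### A. Related Work

*Adversarial classification.* The subject began with Dalvi et al. [2]. Roussillon and Loiseau [3] extend [1] to several attacker types and vector-dependent payoffs, and show how to train the resulting classifiers. Their game is one-shot and strategically zero-sum. Bao, Kreidl and Musacchio [4] study numerically a sequential game in which the attacker chooses an attack rate.

*Stopping games.* The closest dynamic model is that of Ekström, Lindensjö and Olofsson [5], who construct equilibria for a fraudster hidden by Brownian noise. Ekmekci et al. [6] characterize the Markov equilibrium when an agent pays to manipulate a Brownian signal. Hammar and Stadler [7] prove threshold properties of best responses in a zero-sum intrusion game and approximate its equilibria by self-play. In these models the attacker acts through a noisy channel. We follow [1] in letting him choose the observations, and we allow normal behavior to have any law.

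*Techniques.* Imitation of a nonstrategic type is the mechanism of reputation games [8]. Randomized termination that keeps a promised payoff appears in dynamic contracting [9], and running maxima of indices appear in stochastic control [10]. Our proof of the upper bound $e/(e-1)$ adapts the random-threshold rounding used for prize-collecting problems [11, Sec. 5.7].

Section II defines the game. Section III treats threshold strategies, Section IV constructs the equilibrium, and Section V studies long sessions. Section VI concludes. The longer proofs are in the Appendix.

**Notational conventions.** In a rooted tree, $w\prec o$ means that $w$ is a strict ancestor of $o$, and $o^-$ is the parent of $o$. The unit mass at $o$ is $\delta_o$, and $|m|$ is the total mass of a measure $m$. We write $c_e=e/(e-1)$.

## II. The Sequential Classification Game

Let $\mathcal V$ be a finite set of feature vectors. A *history* is a string $w\in\mathcal V^t$ with $1\le t\le T$. A *session* is a history of length $T$. Histories form a tree below the empty string $\varnothing$. We give each session $\ell$ one extra child $\ell^+$.

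An *outcome* is either a history $w$, meaning that the user is banned on producing $w$, or a node $\ell^+$, meaning that he completes $\ell$ without a ban.

The user is an attacker with probability $p\in(0,1)$. Otherwise he draws a session from a distribution $P_N$, and $P_N(w)$ denotes the probability of the prefix $w$. At outcome $o$, an attacker receives $a(o)$ and causes damage $d(o)$. Banning a normal user at $w$ costs $c_{\rm fa}(w)\ge0$. As in [1], we divide the defender's cost by $p$, so a ban at $w$ has false alarm weight

$$q(w)=\frac{1-p}{p}\,c_{\rm fa}(w)P_N(w).$$

When $c_{\rm fa}$ is constant we write $q=\kappa P_N$.

**Definition 1 (Detector).** A detector $h$ gives the probability $h(w)$ of a ban at each history $w$, conditional on no earlier ban. The probability of surviving past $w$ is $s(w)=\prod_{\varnothing\prec u\preceq w}(1-h(u))$, with $s(\varnothing)=1$.

The attacker learns nothing during play except that he has not been banned. His strategy is therefore a distribution over sessions.

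**Definition 2 (The game).** The players simultaneously choose a distribution over sessions and a detector. On session $\ell$ the attacker's payoff is

$$U(\ell,h)=\sum_{\varnothing\prec w\preceq\ell}s(w^-)h(w)a(w)+s(\ell)a(\ell^+).$$

The defender's cost is the same expression with $d$ in place of $a$, plus

$$F(h)=\sum_w s(w^-)h(w)q(w).$$

We use two monotonicity conditions.

- **(M1)** The damage $d$ is nondecreasing along the tree.
- **(M2)** For every history $w$, some child $c$ that maximizes $a$ among the children of $w$ satisfies $a(c)>a(w)$ and $d(c)>d(w)$.

Payoffs are *aligned* if $a=d$. For an example, let $R\ge0$ be a reward function on $\mathcal V$, not identically zero, and let $S(w)$ be the sum of the rewards in $w$. The *additive payoffs* with fine $c_d>0$ are

$$a(w)=d(w)=S(w)-c_d,\qquad a(\ell^+)=d(\ell^+)=S(\ell).\tag{1}$$

They satisfy (M1) and (M2). For $T=1$ and constant $c_{\rm fa}$, they give the game of [1].

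### A. Model discussion and limitations

Conditions (M1) and (M2) allow rewards that depend on the whole history, different discount factors, costly mimicry, and damage that ranks attacks differently from reward.

The model remains finite, the attacker controls the observed features exactly, and a permanent ban is the only response. Parameters are common knowledge, except where we discuss learning $P_N$. Section III allows several attacker types but needs aligned payoffs. Section IV allows general-sum payoffs but only one type.

## III. The Price of Threshold Strategies

In this section the attacker has a private type $\theta$ in a finite set $\Theta$, drawn with probability $\nu_\theta$. Each type has aligned payoffs $a_\theta=d_\theta$. Adding $F(h)$ to the attacker's payoff does not change his best responses and makes the game zero-sum, as in [1]. Every equilibrium therefore costs the defender $J^*=\min_hJ(h)$, where

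$$J(h)=\sum_\theta\nu_\theta G_\theta(h)+F(h),\qquad G_\theta(h)=\max_\ell U_\theta(\ell,h).$$

For a history or the root $w$, let

$$A_\theta(w)=\max\{a_\theta(o):o^-\preceq w\}.$$

This quantity is nondecreasing along the tree. If a ban cancels the action that triggers it and there is no fine, then $a(o)=S(o^-)$, and $A(w)$ is the cumulative reward $S(w)$.

**Definition 3 (Threshold detector).** Given thresholds $y_\theta\ge A_\theta(\varnothing)$, the detector $h_y$ bans at the first history $w$ with $A_\theta(w)>y_\theta$ for some $\theta$.

**Theorem 1.** *Consider games with aligned payoffs $a_\theta\ge0$ satisfying (M1), and with $c_{\rm fa}$ nonincreasing along the tree.*

1. *For every $P_N$, some threshold detector has $J(h_y)\le c_eJ^*$.*
2. *If $c_{\rm fa}$ is constant, thresholds with $\mathbb E J(h_y)\le c_eJ^*+O(\kappa\sqrt{|\Theta|/n})$ can be computed in polynomial time from the values of $A_\theta$ on $n$ independent normal sessions.*
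3. *For every $\varepsilon>0$ there is a single-type game in which every deterministic detector, and every randomized detector that sees only the sequence of rewards, costs at least $(c_e-\varepsilon)J^*$.*
4. *For every $\varepsilon>0$ and $n$ there is a family of single-type games, differing only in $P_N$, such that every algorithm mapping $n$ normal sessions to a detector has expected cost at least $(c_e-\varepsilon)J^*$ in one of them.*

For the payoffs (1), parts 1 and 2 apply after $c_d$ is added to every payoff. The idea is that a detector which limits the attacker's payoff must often ban every user whose reward is large, including normal users.

**Lemma 1.** *Under the assumptions of Theorem 1, $s(w)A_\theta(w)\le G_\theta(h)$ for every detector and every history or root $w$.*

*Proof.* Let $o$ attain $A_\theta(w)$. An attacker who plays a session through $o$ reaches $o$ with probability $s(o^-)\ge s(w)$. He then receives at least $a_\theta(o)$, and otherwise at least $0$. ∎

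*Proof of Theorem 1.*

**Step 1: approximation.** An attacker facing $h_y$ reaches $o$ only if $a_\theta(o)\le A_\theta(o^-)\le y_\theta$. Hence

$$J(h_y)\le\hat J(y):=\sum_\theta\nu_\theta y_\theta+F(h_y).$$

Let $h$ be optimal, with survival function $s$. Draw $X$ uniformly from $[1/e,1]$ and put $y_\theta=G_\theta(h)/X$. By Lemma 1 these are valid thresholds, and $\mathbb Ey_\theta=c_eG_\theta(h)$.

If $h_y$ bans at or before $w$, then $A_\theta(w)>G_\theta(h)/X$ for some $\theta$. Lemma 1 then gives $X>s(w)$, an event of probability at most $c_e(1-s(w))$.

Along a session with prefixes $w_1,\dots,w_T$, summation by parts writes the expected false alarm cost as

$$\sum_{t=1}^T\big(c_{\rm fa}(w_t)-c_{\rm fa}(w_{t+1})\big)\big(1-s(w_t)\big),$$

with $c_{\rm fa}(w_{T+1})=0$. The coefficients are nonnegative, so $\mathbb EF(h_y)\le c_eF(h)$. Thus $\min_y\hat J(y)\le c_eJ^*$.

**Step 2: learning.** For constant $c_{\rm fa}$,

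$$F(h_y)=\kappa P_N\{\ell:A_\theta(\ell)>y_\theta\text{ for some }\theta\}.$$

These events have VC dimension at most $|\Theta|$. The expected uniform error of their empirical frequencies is therefore $O(\sqrt{|\Theta|/n})$ [12, Sec. 8.3]. Minimizing the empirical version of $\hat J$ gives the stated bound.

This amounts to choosing the set $I$ of accepted sample sessions so as to minimize

$$\sum_\theta\nu_\theta\max\big(\{A_\theta(\varnothing)\}\cup\{A_\theta(\ell_i):i\in I\}\big)+\kappa(1-|I|/n).$$

This set function is submodular, so it can be minimized in polynomial time [13].

**Step 3: a hard family.** Let $\mathcal V$ consist of labels $1,\dots,M$ and two symbols, *act* and *idle*. The symbol *act* has reward $1$ and all others have reward $0$. Put $a(o)=S(o^-)$, $T=k+1$ and $\kappa=k$. Fix a function $f:\{1,\dots,M\}\to\{1,\dots,k\}$. A normal user shows a uniform label $i$, acts $f(i)$ times, and then idles.

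Consider the following detector. In the first period it bans a non-label surely and bans label $i$ with probability $(1-k/(ef(i)))^+$. Later it bans when the number of acts exceeds $f(i)$. The attacker earns at most $k/e$, so

$$J^*\le\frac ke+\frac kM\sum_{i=1}^M\Big(1-\frac{k}{ef(i)}\Big)^+.\tag{2}$$

Comparison with an integral shows that the right side is $k/c_e+O(1)$ if $M=k$ and $f(i)=i$. The same holds for its mean when $f$ is uniformly random.

For an arbitrary detector, let $s_i(j)$ be the probability of surviving label $i$ followed by $j$ acts. By always acting after the best label, the attacker earns $\Gamma=\max_i\sum_{j=1}^ks_i(j)\le k$. Therefore

$$J(h)\ge\Gamma+\frac kM\sum_{i=1}^M\big(1-s_i(f(i))\big).\tag{3}$$

**Step 4: lower bounds.** Take $M=k$ and $f(i)=i$. For a deterministic detector, $s_i(i)=1$ implies $i\le\Gamma$. For a detector that sees only rewards, $s_i$ does not depend on $i$. In both cases $\sum_is_i(i)\le\Gamma$, and (3) gives $J(h)\ge k$. Taking $k$ large proves part 3.

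Now take $f$ uniformly at random, and condition on the sample and the algorithm's coins. For at least $M-n$ labels, $f(i)$ is still uniform. By (3), the conditional expected cost is at least

$$\Gamma+(1-n/M)(k-\Gamma)\ge(1-n/M)k.$$

Comparing with the mean of (2), for $k$ and $M$ large, proves part 4. ∎

The label in this example carries no reward, so by [1] it would be useless in one round. Here it predicts a normal user's future reward. The next section shows how to use such predictions optimally.

## IV. Nash Equilibrium Analysis

We return to one attacker type and allow $a\ne d$. The construction assigns attack probability to the most rewarding outcomes first. At each history it keeps only as much as the defender will tolerate.

**Definition 4 (Load and cut).** The *load* of a finite measure $m$ on a history $w$ is

$$\Lambda_w(m)=\sum_{o\succ w}m(o)\big(d(o)-d(w)\big).$$

This is the damage that a ban at $w$ would prevent. Let $\tilde m$ be a measure on outcomes, possibly with infinite atoms. A *cut of $\tilde m$ at level $y$* is a finite measure $m\le\tilde m$ that equals $\tilde m$ on $\{a>y\}$ and vanishes on $\{a<y\}$.

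> **Algorithm 1.** Set $m_{\ell^+}=0$ for every session $\ell$. Visit the histories from longest to shortest, and then the root. At $w$:
>
> 1. Form $\tilde m_w=\sum_{c\text{ child of }w}(m_c+\infty\cdot\delta_c)$.
> 2. If $w$ is a history, find the highest value $\xi(w)$ of $a$ on the support of $\tilde m_w$ at which some cut has load $q(w)$ on $w$. Let $m_w$ be such a cut.
> 3. At the root, do the same with total mass $1$ in place of load $q(w)$. Call the level $G=\xi(\varnothing)$ and the cut $m$.

The infinite atom at $c$ represents the option of ending the game at $c$, by accepting a certain ban if $c$ is a history.

Under (M1) and (M2) the required cuts exist. To see this, add mass continuously in decreasing order of $a$, placing the child from (M2) first among its ties. All earlier atoms are finite, and the load grows without bound on that child. At the root the total mass grows without bound in the same way.

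Since cuts are finite,

$$\xi(w)\ge a(c)\quad\text{for every child }c\text{ of }w.\tag{4}$$

By (M2), this gives $\xi(w)>a(w)$ at every history. We call $\xi(w)$ the *index* of $w$. Changing $p$ rescales all $q(w)$ and all $m_w$ by a common factor. The same indices therefore serve every prior, and only the root step must be repeated.

**Theorem 2.** *Assume (M1) and (M2), and let $P_N$ be arbitrary. Put $Y(w)=\max_{u\preceq w}\xi(u)$, including the root in the maximum. Let the defender use*

$$h^*(w)=\frac{Y(w)-Y(w^-)}{Y(w)-a(w)}.\tag{5}$$

*Let the attacker draw a target outcome from $m$ and play any session through it.*

1. *These strategies form a Nash equilibrium. The attacker receives $G$, and the defender's cost is $\sum_om(o)d(o)$.*
2. *If $a(\ell^+)<Y(\ell^-)$, then $m(\ell^+)=0$. If $a(\ell^+)>Y(\ell^-)$, then*
$$m(\ell^+)=\frac{1-p}{p}\,\frac{c_{\rm fa}(\ell)}{d(\ell^+)-d(\ell)}\,P_N(\ell).$$

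For $T=1$ and payoffs (1), formula (5) becomes $(R(v)-G)^+/c_d$, and part 2 is the mimicry formula of [1]. For longer horizons, $Y(w)-a(w)$ takes the place of $c_d$. It is the opportunity cost of detection, now determined by the game.

### A. Form of the equilibrium strategies

**Lemma 2.** *Under (M1) and (M2):*

- *(a) $a(o)\le Y(o^-)$ for every outcome, with equality if $m(o)>0$.*
- *(b) $\Lambda_w(m)\le q(w)$ for every history, with equality if $h^*(w)>0$.*
- *(c) $0\le h^*(w)\le1$ for every history, and $h^*(w)=1$ if $m(w)>0$.*

*Proof.* The inequality in (a) follows from (4). If $m(o)>0$, then $o$ survived the cut at every strict ancestor, so $a(o)\ge Y(o^-)$.

On the strict descendants of $w$ we have $m\le m_w$. With (M1), this gives the inequality in (b). If $h^*(w)>0$, then $\xi(w)$ exceeds the level of every cut above $w$. Since $m_w$ is supported on $\{a\ge\xi(w)\}$, those cuts keep all of it, and equality holds.

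Part (c) follows from (a) and $Y(w)\ge\xi(w)>a(w)$. ∎

*Proof of Theorem 2.* Formula (5) is equivalent to

$$Y(w^-)=h^*(w)a(w)+(1-h^*(w))Y(w).$$

Iterating this identity along a session gives

$$U(\ell,h^*)=G-s(\ell)\big(Y(\ell)-a(\ell^+)\big)\le G,$$

where the inequality is Lemma 2(a). If the target is $\ell^+$, then $Y(\ell)=a(\ell^+)$. If the target is a history, then $s(\ell)=0$ by Lemma 2(c). Every session used thus earns $G$, and the attacker is best responding.

Every detector is a mixture of deterministic ones, obtained by tossing its coins in advance. Consider a deterministic detector, and let $\mathcal B$ be the set of histories at which it bans for the first time. An attacker with target $o$ is either banned at some $w\prec o$ in $\mathcal B$, or causes damage at least $d(o)$. The cost is therefore at least

$$\sum_om(o)d(o)+\sum_{w\in\mathcal B}\big(q(w)-\Lambda_w(m)\big)\ \ge\ \sum_om(o)d(o).$$

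Both bounds are attained by every deterministic detector in the support of $h^*$. The first is attained because, by Lemma 2(c), no attacker passes beyond his target. The second is attained by Lemma 2(b). This proves part 1.

At a session, Algorithm 1 gives $m_\ell=q(\ell)\delta_{\ell^+}/(d(\ell^+)-d(\ell))$. The remaining cuts keep this atom if $a(\ell^+)>Y(\ell^-)$ and discard it if $a(\ell^+)<Y(\ell^-)$. This proves part 2. ∎

### B. Computation and uniqueness

For Markov traffic, the exponentially large tree need not be built.

**Corollary 1.** *Assume (M1) and (M2). Let $P_N$ be a Markov chain with full support and let $c_{\rm fa}$ be constant. Let $a$ and $d$ each have the additive form (1), possibly with different rewards and fines. If the attacker's rewards are integers in $[0,B]$, then $G$ and a table of the indices can be computed with $O(T^2B|\mathcal V|^2)$ arithmetic operations.*

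*Proof.* Choose cuts by a fixed rule. If the cut level contains a child of $w$, put the missing mass on the child from (M2), or on any best child at the root. Otherwise keep the same fraction of every atom at that level.

By induction, $m_w/P_N(w)$, viewed as a measure on continuations of $w$, depends only on the length and last symbol of $w$. The attacker's continuation payoff takes $O(TB)$ values. For each value it suffices to store the total mass and the total continuation damage. There are $O(T|\mathcal V|)$ such tables, and each is computed from $|\mathcal V|$ others. ∎

A general-sum game may have other Nash equilibria sustained by threats that the attacker would not carry out. Sequential rationality removes these threats.

**Theorem 3.** *Assume (M2). Suppose that $q>0$ at every history, that $d$ is strictly increasing along the tree, and that $a$ takes distinct values on distinct outcomes. Then all sequential equilibria have the same distribution of attack sessions, which is of the form in Theorem 2, and the same defender cost $\sum_om(o)d(o)$. For all but finitely many $p$, they all give the attacker $G$.*

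The proof is in the Appendix.

## V. Long Sessions with Independent Traffic

We now use the additive payoffs (1) and a constant false alarm cost. Normal vectors are i.i.d. with full support on $\mathcal V$. Their reward $r$ has mean $\mu$, variance $\sigma^2>0$ and maximum $\bar r$. A detector is *memoryless* if $h(w)$ depends only on the time and the current vector.

An attacker who copies normal traffic and is never banned earns $\mu T$ on average. We consider the regime in which a false alarm weighs more than this.

**Theorem 4.** *In this setting, fix $\mathcal V$, $R$, $c_d$ and the one-period law. Let $T\to\infty$ with $\kappa/(\mu T)\to K\in(1,\infty)$. Let $z_K>1$ solve $Kz\,e^{(1-z^2)/2}=1$.*

1. *With $n$ periods remaining, the index is $\xi(w)=S(w)+b_n$. The number $b_n$ does not depend on $T$ or $\kappa$, and as $n\to\infty$,*
$$b_n=\mu n+(1+o(1))\,\sigma\sqrt n.$$
2. *The equilibrium of Theorem 2 satisfies*
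$$G=\mu T+(z_K+o(1))\,\sigma\sqrt T,\qquad J^*=\mu T+\Big(z_K+\frac1{z_K}+o(1)\Big)\sigma\sqrt T.$$
3. *Every sequence of deterministic detectors has $(J(h)-\mu T)/\sqrt T\to\infty$. Every sequence of memoryless detectors has $\liminf\,(J(h)-\mu T)/T>0$.*

The constant $z_K+1/z_K$ is about $2.44$, $3.13$ and $3.85$ for $K=2$, $10$ and $100$. Part 3 shows that repeating any one-shot classifier gives an excess cost linear in $T$.

We first rewrite Algorithm 1 as a recursion for functions of one variable. For a history $w$ with $n$ periods remaining, put

$$\lambda_n=\frac{|m_w|}{q(w)},\qquad u_n(x)=\frac{m_w\{a>S(w)+x\}}{q(w)}.$$

Define $\tilde u_n$ in the same way from $\tilde m_w$. Then $u_0(x)=\mathbf 1_{x<0}/c_d$, and for $n\ge1$,

$$\tilde u_n(x)=\begin{cases}\mathbb E\,u_{n-1}(x-r),&x\ge\bar r-c_d,\\ \infty,&x<\bar r-c_d,\end{cases}\qquad u_n=\min(\lambda_n,\tilde u_n),\qquad\int_{-c_d}^\infty u_n=1.\tag{6}$$

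The last equation is the load condition, and it determines $\lambda_n$. These objects thus depend only on $n$. The function $u_n$ is nonincreasing, equals $\lambda_n$ for $x<-c_d$, and is positive exactly when $x<n\bar r$.

Because the algorithm takes the highest cut level,

$$x<b_n\iff\tilde u_n(x)\ge\lambda_n.\tag{7}$$

At the root, the same reasoning and Theorem 2 give

$$x<G\iff\kappa\tilde u_T(x)\ge1,\qquad J^*=G+\kappa\int_G^\infty\tilde u_T.\tag{8}$$

Put $x_n(z)=\mu n+\sigma\sqrt n\,z$ and $U_n(z)=\mu n\,u_n(x_n(z))$. Let $\varphi(z)=1$ for $z\le1$, and $\varphi(z)=ze^{(1-z^2)/2}$ for $z\ge1$. The following lemmas are proved in the Appendix.

**Lemma 3.** *For $n\ge1$, $1/\lambda_n\ge1/\lambda_{n-1}+\mu$. In particular, $\lambda_n\le1/(\mu n)$.*

**Lemma 4.** *We have $\mu n\lambda_n\to1$ and $U_n\to\varphi$ pointwise. For some constant $C$, $U_n(z)\le Ce^{-z}$ for all $z\ge1$ and all large $n$.*

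**Lemma 5.** *For each $z\in(0,1)$, $\tilde u_n(x_n(z))\ge\lambda_n$ for all large $n$.*

*Proof of Theorem 4.* For $z>1$ we have $\varphi(z)<1$, so Lemma 4 gives $u_n(x_n(z))<\lambda_n$ for large $n$. By (6) and (7), $b_n\le x_n(z)$. For $0<z<1$, Lemma 5 and (7) give $b_n>x_n(z)$ for large $n$. This proves part 1.

For $x\ge\bar r$, the value $\tilde u_T(x)$ lies between $u_{T-1}(x)$ and $u_{T-1}(x-\bar r)$. Lemma 4, monotonicity and the continuity of $\varphi$ give $\kappa\tilde u_T(x_T(z))\to K\varphi(z)$, with a bound $O(e^{-z})$ for $z\ge1$. Part 2 follows from (8), dominated convergence, and

$$K\int_{z_K}^\infty\varphi=Ke^{(1-z_K^2)/2}=1/z_K.$$

For part 3, let $\pi$ be the probability of banning a normal user. An attacker who copies $P_N$ earns at least $(1-\pi)\mu T-\sigma\sqrt T-c_d$. Hence

$$J(h)\ge\mu T+\pi(\kappa-\mu T)-\sigma\sqrt T-c_d.$$

If either assertion failed, then $J(h)\le\mu T+o(T)$ along a subsequence, and $\pi\to0$ along it.

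A deterministic detector bans every session with $S(\ell)>J(h)$. The central limit theorem and $\pi\to0$ then force $(J(h)-\mu T)/\sqrt T\to\infty$.

For a memoryless detector with ban probabilities $h_t(v)$, we have $1-\pi\le\exp(-\sum_t\mathbb Eh_t)$. By full support, $\pi\to0$ forces $\sum_t\max_vh_t(v)\to0$. The attacker can then earn $(\bar r-o(1))T$, and $\bar r>\mu$. This is a contradiction. ∎

## VI. Concluding Remarks

With aligned payoffs, the one-shot advice to threshold the attacker's reward remains sound over time up to a factor $e/(e-1)$. Recovering that factor can require a forecast of each normal user's future behavior. Against one attacker type, the index contains all that the equilibrium detector needs from this forecast, even when the game is general-sum.

We have not found an explicit equilibrium for several attacker types. Noisy features and reversible responses, such as throttling, also remain outside the analysis.

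## Appendix

### Proof of Theorem 3

Fix a sequential equilibrium. Let $x(w)$ be the probability that the attacker's strategy produces $w$ in the absence of bans. Let $y(w)$ be his expected final payoff on arriving at $w$.

Past ban decisions affect both kinds of user equally. The defender's posterior odds at $w$ are therefore $px(w):(1-p)P_N(w)$. Up to a positive factor, her continuation cost is

$$C(w)=\min\Big\{x(w)d(w)+q(w),\ \sum_{c}C(c)\Big\},\qquad C(\ell^+)=x(\ell)d(\ell^+),$$

where the sum is over children. She uses only actions that attain the minimum.

We prove by backward induction that, for every outcome $w$, there is a cut $m'_w$ of $m_w+\infty\cdot\delta_w$ at level $y(w)$ such that

$$|m'_w|=x(w),\qquad C(w)=\sum_om'_w(o)d(o).$$

For $w=\ell^+$, take $m'_w=x(w)\delta_w$.

At a history $w$, put $\tilde y=\max_cy(c)$ and $\tilde m'=\sum_cm'_c$. If $x(c)>0$, sequential rationality gives $y(c)=\tilde y$. If $x(c)=0$, then $m'_c=0$ is also a cut at every level above $y(c)$. Thus $\tilde m'$ is a cut of $\tilde m_w$ at level $\tilde y$, with mass $x(w)$. Finiteness and (M2) give $\tilde y>a(w)$.

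Since $a$ is injective, the cuts of $\tilde m_w$ are totally ordered. Their load is strictly increasing in this order. The cost of continuing minus the cost of banning is $\Lambda_w(\tilde m')-q(w)$, which leaves three cases.

- **The difference is negative.** Then $\tilde m'\le m_w$, there is no ban, and $y(w)=\tilde y$. Take $m'_w=\tilde m'$.
- **The difference is zero.** Then $\tilde m'=m_w$ and $a(w)\le y(w)\le\tilde y$. Take $m'_w=m_w$.
- **The difference is positive.** Then $\tilde m'\ge m_w$, the ban is certain, and $y(w)=a(w)$. Take $m'_w=m_w+(x(w)-|m_w|)\delta_w$. Its total damage is $x(w)d(w)+q(w)$.

This completes the induction.

At the root, $\tilde m'$ is a cut of mass $1$, so it equals $m$. This gives the defender's cost. Each step above only moves mass to an ancestor, so the attack distribution has the form in Theorem 2. It is unique because $x(w)$ determines the cut $\tilde m'$, and hence every $x(c)$.

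Finally, the attacker's payoff is a level of the cut $m$. This level is unique unless $m$ consists entirely of whole atoms of $\tilde m_\varnothing$. There are finitely many sums of finite atoms, and each is proportional to $(1-p)/p$. Such a sum equals $1$ for only finitely many $p$. ∎

### Proof of Lemma 3

Let $f(x)=\mathbb Eu_{n-1}(x-r)$. Then $f\le\min(\lambda_{n-1},\tilde u_n)$ and $\int_{-c_d}^\infty f=1+\mu\lambda_{n-1}$. By (6),

$$u_n\ge\min(\lambda_n,f)\ge\min(1,\lambda_n/\lambda_{n-1})\,f.$$

Integrating gives $1\ge\min(1,\lambda_n/\lambda_{n-1})(1+\mu\lambda_{n-1})$. The minimum cannot be $1$, and the claim follows. ∎

### Proof of Lemma 4

We compare $u_n$ with explicit supersolutions and subsolutions of (6).

**Step 1: expansion.** Put $\zeta=(r-\mu)/\sigma$ and $C_0=(\bar r-\mu)/\sigma$. Then $x_n(z)-r=x_{n-1}(z')$, where

$$z'=\frac{\sqrt n\,z-\zeta}{\sqrt{n-1}}.$$

Also $U_n(z)>0$ exactly when $z<C_0\sqrt n$. Let $g(z)=e^{-z^2/2}$ and $L_\beta f=\frac12f''+\frac z2f'+\beta f$. Direct differentiation gives

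$$L_1g=\tfrac12g,\qquad L_1(zg)=0,\qquad L_1e^{-z}=\tfrac12(3-z)e^{-z}.$$

Uniformly for $-1\le z\le C_0\sqrt n$, the increment $\Delta=z'-z$ is $O(n^{-1/2})$, and

$$\mathbb E\Delta=\frac z{2n}+O(n^{-3/2}),\qquad\mathbb E\Delta^2=\frac1n+O\big((2+z)n^{-3/2}\big).$$

Let $f$ be a fixed linear combination of $g$, $zg$ and $e^{-z}$. Then $f$ and its first three derivatives are $O(e^{-z})$ on $[-2,\infty)$. For fixed $\beta$, Taylor's formula gives, uniformly in the same range of $z$,

$$\Big(\frac n{n-1}\Big)^\beta\mathbb Ef(z')=f(z)+\frac{L_\beta f(z)}n+O\big(n^{-3/2}(2+z)e^{-z}\big).\tag{9}$$

**Step 2: upper bound.** Let $\psi=\sqrt e\,zg$, which equals $\varphi$ on $[1,\infty)$. Let $\chi=(z-\frac12)g+\eta e^{-z}$, so that

$$L_1\chi=-\tfrac14g+\tfrac\eta2(3-z)e^{-z}.$$

For small $\eta>0$ there is $c>0$ with $L_1\chi\le-2c(2+z)e^{-z}$ on $[1,\infty)$. Since $\chi=O(e^{-z})$, some $\beta>1$ satisfies $L_\beta\chi\le-c(2+z)e^{-z}$ there.

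Fix $\varepsilon>0$, and for $D\ge0$ define

$$W_n=n^{-1}(\psi+\varepsilon\chi)+Dn^{-\beta}\chi.$$

There is $n_0$, independent of $D$, such that the following hold for $n>n_0$ and $1\le z\le C_0\sqrt n$.

- We have $\mathbb EW_{n-1}(z')\le W_n(z)$, by (9) applied to each term.
- If $z'<1$, then $W_{n-1}(z')\ge1/(n-1)$. Indeed, $z'=1-O(n^{-1/2})$, $\psi(1)=1$ and $\chi(1)>0$.
- We have $x_n(z)\ge\bar r$.

Choose $D$ so that $\mu u_{n_0}(x_{n_0}(z))\le W_{n_0}(z)$ for all $z\ge1$. This is possible because the left side is bounded and vanishes for large $z$.

The same inequality follows for every $n>n_0$ by induction. It is trivial for $z>C_0\sqrt n$. Otherwise,

$$\mu u_n(x_n(z))\le\mu\,\mathbb Eu_{n-1}(x_{n-1}(z'))\le\mathbb EW_{n-1}(z')\le W_n(z).$$

The middle inequality uses the induction hypothesis when $z'\ge1$, and Lemma 3 when $z'<1$.

Thus $U_n\le\psi+(\varepsilon+Dn^{1-\beta})\chi$ on $[1,\infty)$. This proves the bound $Ce^{-z}$ and, since $\varepsilon$ is arbitrary, $\limsup U_n\le\varphi$ there. The integral condition in (6) now gives

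$$1\le\lambda_n(x_n(1)+c_d)+O(n^{-1/2}).$$

Together with Lemma 3, this shows that $\mu n\lambda_n\to1$.

**Step 3: lower bound.** Fix $\delta\in(0,1)$ and let $\omega=(z+\delta)g-\eta e^{-z}$. For all sufficiently small $\eta>0$, we have $\max\omega>0$ and

$$L_1\omega=\tfrac\delta2g+\tfrac\eta2(z-3)e^{-z}>0\quad\text{on }[-1,\infty).$$

The set $I=\{\omega\ge0\}$ is a compact subset of $[-1,\infty)$. Hence $L_{\beta'}\omega>0$ on $I$ for some $\beta'<1$.

Put $\hat\omega=\omega^+/\max\omega$. By (9) and Step 2, there is $n_1$ such that, for $n\ge n_1$ and $z\in I$,

$$z<C_0\sqrt n,\qquad\mu\lambda_n\ge\frac{1-\delta}n,\qquad\Big(\frac n{n-1}\Big)^{\beta'}\mathbb E\hat\omega(z')\ge\hat\omega(z).$$

Let $\rho_n=\min(D'n^{-\beta'},(1-\delta)/n)$. We claim that $\mu u_n(x_n(z))\ge\rho_n\hat\omega(z)$ for all $z$ and all $n\ge n_1$.

For $n=n_1$ this holds if $D'>0$ is small, because $U_{n_1}$ is bounded away from zero on $I$. The claim is trivial outside $I$. For $n>n_1$ and $z\in I$, the induction hypothesis and the fact that $n^{\beta'}\rho_n$ is nonincreasing give

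$$\mu\tilde u_n(x_n(z))\ge\rho_{n-1}\mathbb E\hat\omega(z')\ge\rho_n\hat\omega(z).$$

Also $\mu\lambda_n\ge\rho_n\hat\omega(z)$, so (6) proves the claim.

For large $n$ we have $\rho_n=(1-\delta)/n$. Hence $\liminf U_n\ge(1-\delta)\hat\omega$. Letting $\eta\to0$ and then $\delta\to0$ gives $\liminf U_n\ge\varphi$ on $[1,\infty)$. For $z<1$, convergence follows from $U_n(1)\le U_n(z)\le1$. ∎

### Proof of Lemma 5

Put $\delta=(1-z)/2$ and $Z=\max|\zeta|$. Choose $\varepsilon\in(0,1)$ so small that, with $H=\delta^2/(2\varepsilon Z^2)$,

$$\sqrt{1-\varepsilon}\ge1-\delta,\qquad\varepsilon\bar r\le\frac\mu2,\qquad\frac{H}{\varepsilon(e^H-1-H)}\le\frac14.$$

Let $n$ be large and $N=\lfloor\varepsilon n\rfloor$. For i.i.d. rewards $r_i=\mu+\sigma\zeta_i$, set $X_k=x_n(z)-\sum_{i\le k}r_i$. Then $X_k\ge\mu n/2\ge\bar r$ for $k\le N$.

Let $\tau$ be the first $k\in\{1,\dots,N\}$ with $u_{n-k}(X_k)=\lambda_{n-k}$, or $N$ if there is none. Iterating (6) gives

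$$\tilde u_n(X_0)=\mathbb E\,u_{n-\tau}(X_\tau).$$

Let $\mathcal E=\{\tau=N,\ X_N>x_{n-N}(1)\}$. We claim that outside $\mathcal E$,

$$u_{n-\tau}(X_\tau)\ge\lambda_n\Big(1+\frac\tau{2n}\Big).$$

If $\tau<N$, Lemma 3 gives $\lambda_{n-\tau}\ge\lambda_n(1+\tau\mu\lambda_n)$, and $\mu\lambda_n\ge1/(2n)$ by Lemma 4. If $\tau=N$, monotonicity and Lemma 4 give $u_{n-N}(X_N)\ge(1-o(1))/(\mu(n-N))$, while $\lambda_n\le1/(\mu n)$ and $N/n\to\varepsilon$. This proves the claim. Therefore

$$\frac{\tilde u_n(X_0)}{\lambda_n}\ge1+\frac{\mathbb E\tau}{2n}-2\,\mathbb P(\mathcal E).\tag{10}$$

It remains to bound $\mathbb P(\mathcal E)$ in terms of $\mathbb E\tau$. Put $\gamma=\delta/(\varepsilon Z^2\sqrt n)$ and $\Phi=\log\mathbb Ee^{-\gamma\zeta}$. Hoeffding's lemma gives $\Phi\le\gamma^2Z^2/2=H/(\varepsilon n)$. Let

$$M_k=-\gamma\sum_{i\le k}\zeta_i-k\Phi.$$

On $\mathcal E$ we have $-\sum_{i\le N}\zeta_i>\sqrt{n-N}-z\sqrt n\ge\delta\sqrt n$, and hence $M_\tau\ge H$. Optional stopping gives $\mathbb Ee^{M_\tau}=1$ and $\mathbb EM_\tau=-\Phi\,\mathbb E\tau$. The function $e^x-1-x$ is nonnegative everywhere and increasing for $x\ge0$, so

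$$(e^H-1-H)\,\mathbb P(\mathcal E)\le\mathbb E\big(e^{M_\tau}-1-M_\tau\big)=\Phi\,\mathbb E\tau.$$

By the choice of $\varepsilon$, $\mathbb P(\mathcal E)\le\mathbb E\tau/(4n)$. Substituting in (10) gives $\tilde u_n(X_0)\ge\lambda_n$. ∎
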